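# Damped Incremental Mixture MCMC Learns a Smooth Target at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Incremental Mixture MCMC (AIMM) adds a Gaussian component to an independence proposal whenever a proposed state has an importance weight above a threshold. We ask how accurate a proposal built in this way can become, and whether the sampler can stop rejecting altogether. With the original component weights and shrinking covariances, the error after $M$ increments cannot be $o(1/M)$. We remove this barrier by damping the weights and letting the threshold follow the mass of the mixture. For a positive unnormalized target of any Hölder smoothness $s>0$ on the $d$-dimensional torus, the proposal then converges uniformly and almost surely at the rate $(\log n/n)^{s/d}$. No adaptive independence sampler can improve this rate, even in the logarithm. A single tuning attains it for all $s$, up to an arbitrarily slowly growing factor. When $s>d$, only finitely many proposals are ever rejected and the chain eventually coincides with an i.i.d. sequence. The threshold itself converges to the normalizing constant.

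**Keywords:** Adaptive MCMC, Gaussian mixture, Importance weight, Independence sampler, Minimax rate.

## 1 Introduction

The efficiency of an independence Metropolis–Hastings sampler depends on how closely its proposal matches the target. The AIMM algorithm of Maire et al. (2016), inspired by Raftery and Bao (2010), improves the match by a simple local rule. If the importance weight of a proposed state exceeds a threshold, a Gaussian centred at that state joins the proposal. Components are never moved or refitted. Maire et al. prove ergodicity for a truncated version, and report runs in which the output is close to an independent sample. They do not study the limit of the proposal. This raises two questions. How fast can the threshold rule learn the target? Can it learn fast enough that rejections cease?

Existing theory for kernel mixture proposals suggests slow rates. Delyon and Portier (2021) obtain the uniform rate $(\log n/n)^{2/(4+d)}$ for the kernel estimate in their adaptive importance sampler. They point out that a nonnegative kernel limits the usable smoothness to two derivatives. Bianchi et al. (2024) prove consistency for a recursive mixture with tempered weights, and Aeckerle-Willems et al. (2026) derive importance sampling bounds from density estimation rates.

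Faster rates are available when a surrogate is fitted to stored target values. Achddou et al. (2019) reach $n^{-s/d}\log^2 n$ with a nearest-neighbour envelope, for known smoothness $s\le1$. Smoother targets have been handled by a separate fitting stage (Marteau-Ferey et al., 2022; Holzmüller and Bach, 2025).

We show that the threshold rule attains the optimal rate $(\log n/n)^{s/d}$ for every $s>0$, with positive components and no fitting. Our variant, damped AIMM (d-AIMM), keeps the transition kernel, the threshold test and the component centres of AIMM. It changes the covariances, the value of the threshold and a scalar factor in the weights. The exponent $s/d$ is classical in approximation theory (Novak, 1988). To our knowledge, no earlier sampler attains it for all $s$, without knowing $s$, while evaluating the target only at its own proposals.

Several ingredients have precedents.

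- Maire et al. use geometrically damped weights to obtain diminishing adaptation, and they adapt the threshold in the early phase of their fast variant.
- Kernel updates driven by the sign of a residual go back to Aizerman et al. (1964), and step sizes proportional to the current error to Polyak (1969).
- Shrinking bandwidths are used by Floater and Iske (1996) for interpolation and by Allerbo (2023) for regression.
- Positive Gaussian mixtures of high approximation order were constructed by Kruijer et al. (2010).

Our main technical step is a local drift inequality for the error, measured in a weighted norm on $\mathbb C^d$.

Section 2 uses an example to explain why the original rules must change. Section 3 defines d-AIMM, Section 4 states the results and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Introductory example

**Example 1.** On the circle $[0,1)$, let $\pi_1(x)\propto1+x^2(1-x)^2$. This density has a Lipschitz second derivative, and its Fourier coefficients are of exact order $k^{-4}$. Let $Q_0$ be uniform and consider the mixtures
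$$Q^{(M)}=\frac{Q_0+\sum_{\ell\le M}\beta_\ell\phi_\ell}{1+\sum_{\ell\le M}\beta_\ell},$$
where the $\phi_\ell$ are wrapped Gaussians with arbitrary centres $x_\ell$.

Suppose first that the variances are bounded below. The Fourier coefficients of $Q^{(M)}$ are then at most $e^{-ck^2}$, uniformly in $M$. Hence $Q^{(M)}$ cannot converge to $\pi_1$.

Suppose next that the variances tend to zero, and that $\beta_\ell=\pi_1(x_\ell)^\gamma$ as in AIMM. Then $Q^{(M)}-Q^{(M-1)}=b_M(\phi_M-Q^{(M-1)})$ with $b_M\asymp1/M$. If $Q^{(M)}\to\pi_1$ in total variation, these steps have size of order $1/M$. The error therefore cannot be $o(1/M)$, however well the centres are placed.

For this target, and up to logarithms, the bound of Delyon and Portier (2021) is $n^{-2/5}$ and that of Achddou et al. (2019) is $n^{-1}$. Proposition 1 below gives $(\log n/n)^3$.

Informally, an error made by wide components looks smooth to later, narrower ones, which can cancel it. They cannot subtract mass, but they can add a thin layer equal to a multiple of the target minus the error. The threshold test shapes this layer, and the damping keeps it just thick enough to be positive.

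## 3 Damped AIMM

The state space is $\mathsf X=\mathbb R^d/\mathbb Z^d$, and functions on $\mathsf X$ are identified with periodic functions on $\mathbb R^d$. The target is $\pi=f/Z$, where $f$ can be evaluated and $Z=\int_{\mathsf X}f$ is unknown. We write $\varphi_h$ for the $\mathcal N(0,h^2I)$ density, $\varphi=\varphi_1$, and $\Phi_h=\sum_{j\in\mathbb Z^d}\varphi_h(\cdot+j)$.

### 3.1 Transition kernel

The algorithm maintains an unnormalized mixture $g_n$, with $g_0\equiv1$. Put
$$\overline W_n=\int_{\mathsf X}g_n,\qquad Q_n=g_n/\overline W_n,\qquad W_n=f/Q_n .$$
At iteration $n$, a state $\tilde X_n\sim Q_{n-1}$ is proposed. It becomes $X_n$ with probability
$$1\wedge W_{n-1}(\tilde X_n)/W_{n-1}(X_{n-1}),\tag{1}$$
and otherwise $X_n=X_{n-1}$. The initial state is arbitrary.

### 3.2 Incremental process

The mass of the mixture serves as the threshold. A component is created on the event
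$$\mathcal E_n=\{W_{n-1}(\tilde X_n)>\overline W_{n-1}\}=\{f(\tilde X_n)>g_{n-1}(\tilde X_n)\}.\tag{2}$$

### 3.3 Increment design

The user chooses $\gamma\in[0,1]$ and a sequence $\kappa_n\ge2$. These determine a bandwidth and a window of recent iterations:
$$h_n^d=\kappa_n^{80d^2}\,\frac{\log(n+1)}n,\qquad \delta_n=\kappa_n^{-35d},\qquad I_n=\{k:(1-\delta_n)n\le k<n\}.\tag{3}$$
The damping factor is computed from the importance weights already evaluated in (1):
$$\rho_k=1\wedge\left|\frac{W_{k-1}(\tilde X_k)}{\overline W_{k-1}}-1\right|,\qquad \Delta_n=\max_{k\in I_n}\rho_k,\qquad \theta_n=\frac12\wedge\frac{\kappa_n\Delta_n}n,\tag{4}$$
with $\Delta_n=1$ if $I_n$ is empty. The update is
$$g_n=(1-\theta_n)g_{n-1}+\theta_nJ_n,\qquad J_n=\kappa_n^{-1}+\kappa_n^4f(\tilde X_n)^\gamma\,\mathbf 1_{\mathcal E_n}\,\Phi_{h_n}(\cdot-\tilde X_n).\tag{5}$$

As in AIMM, $Q_n$ is a mixture of a defensive density and of the Gaussians created so far. The Gaussian created at iteration $k$ has relative weight
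$$f(\tilde X_k)^\gamma\cdot\kappa_k^4\theta_k\Big/\prod_{j\le k}(1-\theta_j).$$
This is the AIMM weight times a scalar, and it is never revised.

**Algorithm 1 (d-AIMM).** For $n=1,2,\dots$:

1. Draw $\tilde X_n\sim Q_{n-1}$ and accept or reject it according to (1).
2. Compute $\theta_n$ from (4) and record $\rho_n$.
3. Test (2) and update the mixture by (5).

Each iteration requires one new evaluation of $f$.

## 4 Convergence of d-AIMM

### 4.1 Notation

For $s>0$, the space $C^s$ consists of the functions with $\lceil s\rceil-1$ continuous derivatives, the highest of which are Hölder of order $s-\lceil s\rceil+1$. We write $\|\cdot\|_\infty$ for the essential supremum over real arguments, and set
$$\varepsilon_n=\|\pi/Q_n-1\|_\infty,\qquad r_n=\frac{h_n^s}{\delta_n}=\kappa_n^{35d+80ds}\left(\frac{\log(n+1)}n\right)^{s/d}.$$

### 4.2 Main results

**Proposition 1.** *Assume that:*

- **A1.** *$f$ is positive and belongs to $C^s$ for some $s>0$.*
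- **A2.** *$\{\kappa_n\}$ is nondecreasing and $n\log(\kappa_{n+1}/\kappa_n)\to0$.*

*There are finite constants $\kappa^*$ and $C$, depending only on $(d,s,\gamma,f)$, with the following property. If $\sup_n\kappa_n>\kappa^*$, then almost surely, for all large $n$,*
$$\varepsilon_n+|\overline W_n-Z|\le Cr_n .$$

Appendix A contains the proof.

**Remark 1.** A sufficiently large constant $\kappa_n\equiv\kappa$ gives $\varepsilon_n=O((\log n/n)^{s/d})$. Any unbounded sequence satisfying A2, such as $\kappa_n=2+\log\log(n+2)$, works for every $f$ and every $s$ at once. For $f\in C^\infty$, the error then decays faster than any power of $n$.

For the converse, an *adaptive independence sampler* is any scheme that draws $\tilde X_n$ from a density $Q_{n-1}$, where $Q_n$ is a measurable function of $(\tilde X_k,f(\tilde X_k))_{k\le n}$ and of auxiliary random variables. The initial state may be counted as a proposal. There is no restriction on the form of $Q_n$ or on computation.

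**Proposition 2.** *Let $s>0$ and $a>0$. For every adaptive independence sampler there is a positive density $f$ with $\|f-1\|_{C^s}\le a$ such that, almost surely,*
$$\limsup_{n\to\infty}\,(n/\log n)^{s/d}\,\varepsilon_n>0 .$$

Appendix B contains the proof. The same logarithm arises in recovery from i.i.d. design points (Bauer et al., 2017). A sampler chooses its own design, but it cannot concentrate on the gaps in that design while staying close to the target.

### 4.3 Consequences

The following corollaries hold under the conditions of Proposition 1. They are proved in Appendix C.

**Corollary 1.** *The law of $X_n$ converges to $\pi$ in total variation. On an extended probability space there are i.i.d. variables $Y_k\sim\pi$ such that, almost surely,*
$$\#\{k\le n:\ \tilde X_k\text{ is rejected or }X_k\ne Y_k\}=O\Big(\sum_{k\le n}r_k\Big).$$
*In particular, if $s>d$, only finitely many proposals are rejected and $X_k=Y_k$ for all large $k$.*

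Maire et al. (2016) suggest using the proposal to estimate normalizing constants.

**Corollary 2.** *The estimator $\hat Z_n=n^{-1}\sum_{k=n+1}^{2n}W_{k-1}(\tilde X_k)$ is unbiased, and $\hat Z_n-Z=O\big(r_n\sqrt{\log n/n}\big)$ almost surely.*

The resulting exponent $1/2+s/d$ is the optimal one for randomized integration (Novak, 1988; Chopin and Gerber, 2024).

Targets on $\mathbb R^d$ can be treated by a standard change of variables, combined with a defensive mixture (Hesterberg, 1995). Let $t$ be the product of $d$ standard Cauchy densities, and let $F:(0,1)^d\to\mathbb R^d$ be the coordinatewise Cauchy quantile map.

**Corollary 3.** *Let $p\ge0$ be a nonzero Schwartz function on $\mathbb R^d$ and let $a>0$. Run d-AIMM with $\kappa_n\to\infty$ on $f=a+(p/t)\circ F$, and retain $F(X_n)$ with probability $1-a/f(X_n)$. Almost surely, apart from finitely many initial terms, the retained points coincide with those of an i.i.d. sample from $p/\int p$. Moreover, $\overline W_n-a\to\int p$ faster than any power of $n$.*

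This covers the trimodal and banana-shaped examples of Maire et al.

## 5 Discussion

In d-AIMM, a single comparison decides whether each proposed state becomes a centre. When $\gamma=0$, target values affect the mixture in no other way than through the scalar $\theta_n$. Propositions 1 and 2 show that this suffices to match the rate of every adaptive independence sampler.

The results have three limitations. First, they concern d-AIMM and not the published covariance and weight rules. Second, the acceptance rate is shown to tend to one only for positive targets on the torus, and Corollary 3 discards a limiting fraction $a/(a+\int p)$ of the states. Third, the results are asymptotic. The powers of $\kappa_n$ in (3) were chosen to shorten the proof and are far too large for practical use, and we report no simulations. The last rejection cannot be recognized when it occurs, so d-AIMM is not a perfect sampler.

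## Appendix A. Proof of Proposition 1

Constants $c,C>0$ may depend on $(d,s,\gamma,f)$, but never on $n$ or on the sequence $\{\kappa_n\}$. We take $n$ beyond a deterministic index, which may depend on that sequence. In particular $\kappa_n\ge\kappa^*$, where $\kappa^*$ is increased finitely many times below. By A2,
$$\kappa_n=n^{o(1)},\qquad n\log(h_{n-1}/h_n)\to1/d,\qquad n\log(r_{n-1}/r_n)\to s/d.\tag{6}$$

Let $\mathcal F_n$ be the history up to iteration $n$, and write $\mathbb E_n=\mathbb E(\cdot\mid\mathcal F_n)$. We use three classical facts.

- If $0\le V_n\le1$ is adapted, then almost surely $\sum V_n$ and $\sum\mathbb E_{n-1}V_n$ either both converge or have asymptotically equivalent partial sums (Freedman, 1973).
- A martingale started at zero, with increments bounded by $b$ and predictable variation at most $V$, reaches $t>0$ with probability at most $\exp\{-t^2/(2V+2bt)\}$ (Freedman, 1975).
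- If $V_n\ge0$ and $\mathbb E_{n-1}V_n\le V_{n-1}-a_n+b_n$, with $a_n,b_n\ge0$ predictable and $\sum b_n<\infty$, then almost surely $V_n$ converges and $\sum a_n<\infty$ (Robbins and Siegmund, 1971).

### A.1 A local norm

In this subsection, constants depend only on $d$ unless stated otherwise.

**Lemma 1.** *For every $\ell>0$ there are $\ell'$ and $C$, depending on $\ell$ and $d$, such that for every entire $v$ on $\mathbb C^d$, every $a\in\mathbb R^d$ and every $t\ge1$,*
$$\sup_{|\zeta-a|\le\ell}|v(\zeta)|\le Ct^{1/2}\int_{a+[-1,1]^d}|v|+Ct^{-d}\Big(\int_{|\zeta-a|\le\ell'}|v|^2\Big)^{1/2}.$$
*The balls are in $\mathbb C^d$ and the cube is in $\mathbb R^d$.*

*Proof.* We may take $a=0$ and $\ell\ge\sqrt d$. Expand a polynomial $P$ of degree less than $k$ in products of Legendre polynomials. There are at most $k^d$ terms, and each coefficient is at most $k^d\int_{[-1,1]^d}|P|$ in modulus. By Laplace's integral, each product is bounded by $(2\ell+1)^k$ on $|\zeta|\le\ell$. With $b=4^d(2\ell+1)$, this gives
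$$\sup_{|\zeta|\le\ell}|P|\le b^k\int_{[-1,1]^d}|P|.$$

Let $M$ be the supremum of $|v|$ on the ball of radius $\ell b^{2d+1}$, and let $P$ be the Taylor polynomial of $v$ of degree $k-1$. Cauchy's estimates on complex lines give $|v-P|\le2Mb^{-(2d+1)k}$ on $|\zeta|\le\ell$. Hence
$$\sup_{|\zeta|\le\ell}|v|\le b^k\int_{[-1,1]^d}|v|+CMb^{-2dk}.$$
Choose $k$ with $t^{1/2}<b^k\le bt^{1/2}$, and bound $M$ by the mean value inequality, taking $\ell'=\ell b^{2d+1}+1$. ∎

For $R\ge3$ and $\zeta\in\mathbb C^d$, define
$$q_R(\zeta)=|\zeta|^2/R^2+2|\operatorname{Im}\zeta|^2,\qquad \|v\|_R^2=\int_{\mathbb C^d}|v|^2e^{-q_R}.$$
The entire functions that are real on $\mathbb R^d$ and have finite norm form a real Hilbert space $\mathcal H_R$. With $\alpha=1+R^{-2}$, put
$$w(a)=\exp\{-(1-\alpha^{-2})|a|^2/2\},\qquad D(v)=\int_{\mathbb R^d}w|v|.$$
Then $e^{-|a|^2/R^2}\le w(a)\le e^{-3|a|^2/(4R^2)}$.

**Lemma 2.** *Let $v\in\mathcal H_R$, and let $\sigma:\mathbb R^d\to\mathbb R$ be bounded and measurable. The following hold with constants independent of $R$.*

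*(a) $|v(\zeta)|\le Ce^{q_R(\zeta)/2}\|v\|_R$, and $D(v)\le CR^d\|v\|_R$.*

*(b) $\|\varphi(\cdot-a)\|_R\le Ce^{-|a|^2/(4R^2)}$ for $a\in\mathbb R^d$, and $\|\varphi*\sigma\|_R\le CR^d\|\sigma\|_\infty$.*

*(c) For some $c_R\in[c,C]$ depending only on $R$ and $d$,*
$$\Big|\langle v,\varphi*\sigma\rangle_R-c_R\int_{\mathbb R^d}w\sigma v\Big|\le CR^{-1/4}\|\sigma\|_\infty\{D(v)+\|v\|_R\}.$$

*(d) For all $L,\epsilon>0$, $\ \int_{q_R<L}|v|^2\le\epsilon\|v\|_R^2+C_{L,\epsilon}\|v\|_\infty D(v)$.*

*Proof.* Put $V(\zeta)=v(\zeta)\exp(\sum_i\zeta_i^2/2)$. Then $\|v\|_R^2=\int|V|^2e^{-\alpha|\zeta|^2}$. This is the norm of the Fock space, whose reproducing kernel is a dimensional constant times $\alpha^de^{\alpha\zeta\cdot\bar\zeta'}$ (Bargmann, 1961). The Cauchy–Schwarz inequality gives $|V(\zeta)|\le Ce^{\alpha|\zeta|^2/2}\|v\|_R$. This is the first claim of (a), and integration gives the second.

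The function $\varphi(\cdot-a)$ corresponds to $\varphi(0)e^{a\cdot\zeta-|a|^2/2}$, a multiple of the kernel at $a/\alpha$. Therefore
$$\langle v,\varphi(\cdot-a)\rangle_R=c_R\,w(a)\,v(a/\alpha),\tag{7}$$
where $c_R$ is a dimensional constant times $\alpha^{-d}$. Taking $v=\varphi(\cdot-a)$ gives the first claim of (b), and integration over $a$ gives the second.

For (c), by (7) it suffices to bound $\int w(a)|v(a/\alpha)-v(a)|\,da$. By (a), the region $|a|>R^{5/4}$ contributes at most
$$C\|v\|_R\int_{|a|>R^{5/4}}e^{-|a|^2/(4R^2)}\,da\le CR^{-1/4}\|v\|_R.$$
If $|a|\le R^{5/4}$, then $|a-a/\alpha|\le R^{-3/4}$, and $q_R\le|a|^2/R^2+C$ within any fixed distance of $a$. Cauchy's estimate and Lemma 1, with $\ell=2$ and $t=R$, give
$$|v(a/\alpha)-v(a)|\le CR^{-1/4}\int_{a+[-1,1]^d}|v|+CR^{-3/4-d}e^{|a|^2/(2R^2)}\|v\|_R.$$
On $a+[-1,1]^d$ the weight $w$ is comparable with $w(a)$. Multiplying by $w(a)$ and integrating proves (c).

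For (d), cover $\{q_R<L\}$ by the balls of radius $\ell=\sqrt L+\sqrt d$ centred at the points $j\in\mathbb Z^d$ with $|j|\le R\sqrt L+\sqrt d$. The corresponding cubes and enlarged balls of Lemma 1 have bounded overlap. On the cubes $w\ge c_L$, and on the enlarged balls $q_R\le C_L$. Squaring the inequality of Lemma 1 and summing over $j$ gives
$$\int_{q_R<L}|v|^2\le C_L\,t\,\|v\|_\infty D(v)+C_L\,t^{-2d}\|v\|_R^2 .$$
Now take $t$ large. ∎

### A.2 Regularity of the proposals

Induction in (5) gives $g_n\ge1/\kappa_n$ and $\overline W_n\le C\kappa_n^4$. In particular,
$$Q_{n-1}\mathbf 1\{g_{n-1}<f\}\le f/\overline W_{n-1}\le\kappa_nf.\tag{8}$$

**Lemma 3.** *There is a constant $C_1$ for which, almost surely, the following event $\mathcal G_n\in\mathcal F_{n-1}$ holds for all large $n$:*

*(i) $Q_{n-1}\ge1/(C_1\kappa_n^3)$;*

*(ii) every point of $\mathsf X$ is within $\delta_nh_n$ of some $\tilde X_k$ with $k\in I_n$;*

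*(iii) $\|\sum_{k\in I_n}J_k\|_\infty\le C_1\kappa_n^5\delta_nn$.*

*Proof.* (i) Let $b_n=(1+4Z+\int f^{1+\gamma})\kappa_n^2$ and $V_n=(\overline W_n-b_n)_+^2$. If $\overline W_{n-1}\ge b_n$, then (8) gives
$$\mathbb E_{n-1}\int J_n\le1+\kappa_n^4\int f^{1+\gamma}\big/\overline W_{n-1}\le b_n.$$
Also $|\overline W_n-\overline W_{n-1}|\le C\kappa_n^5/n$. Since $(x+u)_+^2\le x_+^2+2x_+u+u^2$ and $b_n$ is nondecreasing,
$$\mathbb E_{n-1}V_n\le(1-2\theta_n)V_{n-1}+C\kappa_n^{10}/n^2.$$
Thus $V_n$ converges and $\sum\theta_nV_{n-1}<\infty$.

On the event $\{\lim V_n>0\}$ we have $\sum\theta_n<\infty$, and $\overline W_{k-1}\ge4Z$ for large $k$. The latter implies $Q_{k-1}(g_{k-1}<2f)\le1/2$. So with conditional probability at least $1/2$ we have $\rho_k\ge1/2$, and then $\theta_{k+1}\ge1/(k+1)$. This forces $\sum\theta_n=\infty$ almost surely on the same event, which is therefore null. Hence $\overline W_{n-1}\le2b_n$ eventually, and (i) follows.

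(ii) Partition $\mathsf X$ into $O(n)$ cubes of diameter at most $\delta_nh_n$ and volume at least $c(\delta_nh_n)^d$. The probability that (i) holds at every $k\in I_n$ and that a given cube receives no proposal during $I_n$ is at most
$$\exp\{-c\,\delta_nn\,\kappa_n^{-3}(\delta_nh_n)^d\}\le n^{-c\kappa_n}.$$
For large $\kappa^*$, a union bound and the Borel–Cantelli lemma give (ii).

(iii) Partition $\mathsf X$ into $O(n)$ equal cubes with side in $[h_n/2,h_n]$, and put
$$\Lambda=(1\vee\|f\|_\infty)\,\kappa_n\delta_nnh_n^d\ge\kappa_n\log n.$$
Let $K$ count the components created in a given cube during $I_n$. By (8), $\mathbb Ee^K\le e^{(e-1)\Lambda}$, so $\mathbb P(K\ge3\Lambda)\le n^{-\kappa_n}$. Eventually all these counts are below $3\Lambda$.

For $k\in I_n$ we have $h_n\le h_k\le2h_n$, so $\Phi_{h_k}\le2^d\Phi_{2h_n}$. For any $x$, the suprema of $\Phi_{2h_n}(x-\cdot)$ over the cubes sum to at most $Ch_n^{-d}$. This gives (iii). ∎

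### A.3 The error and the damping factor

Fix an even real $\chi\in C_c^\infty(\mathbb R^d)$ equal to one near the origin. Define $f_n$, $\mu_n$ and $\nu_n$ by applying to $f$ the respective Fourier multipliers
$$\chi(h_n\xi),\qquad \chi(h_n\xi)e^{h_n^2|\xi|^2/2},\qquad \{\chi(h_n\xi)-\chi(h_{n-1}\xi)\}e^{h_n^2|\xi|^2/2}.$$
Then $f_n=\varphi_{h_n}*\mu_n$ and $f_n-f_{n-1}=\varphi_{h_n}*\nu_n$. Moreover,
$$\|f_n-f\|_\infty\le Ch_n^s,\qquad \|\mu_n-f\|_\infty\to0,\qquad \|\nu_n\|_\infty\le Ch_n^s/n.\tag{9}$$

To see this, rescale the three convolution kernels by $h_n$. The first two become fixed Schwartz functions with integral one, and the first has vanishing moments of all positive orders. The third has vanishing moments of all orders, including zero, and its Schwartz seminorms are $O(1/n)$ by (6). Taylor's formula and the uniform continuity of $f$ give (9).

The error $e_n=g_n-f_n$ extends to an entire function. Set $R_n=\kappa_n^{28}$ and
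$$N_n(z)=\|e_n(z+h_n\,\cdot)\|_{R_n}^2,\qquad S_n=\sup_{z\in\mathsf X}N_n(z)^{1/2},\qquad T_n=r_n\vee\max_{3n/4\le k<n}S_k.$$
For large $n$ we have $h_n=\min_{k\le n}h_k$. Then $e_n$ is the convolution of $\Phi_{h_n}$ with a finite signed measure on $\mathsf X$, so $S_n<\infty$ by Lemma 2(b). Lemma 2(a) and Cauchy's estimate give
$$\|e_n\|_\infty+h_n\|\nabla e_n\|_\infty\le CS_n.\tag{10}$$

In Lemmas 4 and 5 we drop the index $n$ from $\kappa,\delta,h,R,T$. The choice of exponents gives
$$R^{-1/4}=\kappa^{-7},\qquad R^d\delta\le\kappa^{-7},\qquad h^s\le\delta T.\tag{11}$$

**Lemma 4.** *We have $\Delta_j\le CT$ for all $j\in I_n\cup\{n\}$. On $\mathcal G_n\cap\{\Delta_n\le1/2\}$,*
$$\|e_{n-1}\|_\infty\le C(\Delta_n+\kappa^6\delta T).$$

*Proof.* Recall that $\rho_k=1\wedge|f/g_{k-1}-1|(\tilde X_k)$. Since $f$ is bounded below, (9) and (10) give
$$\rho_k\le C\|f-g_{k-1}\|_\infty\le C(S_{k-1}+h_{k-1}^s).$$
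Every index $k\in I_j$ satisfies $3n/4\le k-1<n$, which proves the first claim.

For the second, let $k\in I_n$ and $x=\tilde X_k$. As $\rho_k\le1/2$, we have $g_{k-1}(x)\le2f(x)$ and $|g_{k-1}(x)-f(x)|\le C\Delta_n$. By (5), $g_{n-1}$ is a convex combination of $g_{k-1},J_k,\dots,J_{n-1}$. The coefficient of $J_j$ is at most $\theta_j\le C\kappa T/n$. Lemma 3(iii) therefore gives
$$|g_{n-1}(x)-g_{k-1}(x)|\le\frac{C\kappa T}n\sum_{j\in I_n}\{J_j(x)+g_{k-1}(x)\}\le C\kappa^6\delta T.$$
Together with (9) and (11), this proves the bound at the points $\tilde X_k$, $k\in I_n$. Lemma 3(ii) and (10) extend it to all of $\mathsf X$. ∎

### A.4 The drift inequality

Fix $A>0$ such that $2(2/3)^{A/2}\le2^{-2-s/d}$.

**Lemma 5.** *On $\mathcal G_n$, for every $z\in\mathsf X$,*
$$\mathbb E_{n-1}N_n(z)\le\Big(1-\frac An\Big)N_{n-1}(z)+\frac{CT^2}{\kappa n}.\tag{12}$$
*On the same event, $\xi_n(z)=N_n(z)-\mathbb E_{n-1}N_n(z)$ satisfies*
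$$|\xi_n(z)|\le\frac{CT^2}{\kappa\log n},\qquad \mathbb E_{n-1}\xi_n(z)^2\le\frac{CT^4}{\kappa n\log n}.\tag{13}$$

*Proof.* Put $v=e_{n-1}(z+h\,\cdot)$ and $u=(e_n-e_{n-1})(z+h\,\cdot)$, so that $N_n(z)=\|v+u\|_R^2$. Write $D=D(v)$ and $\eta=n\theta_n=\kappa\Delta_n$. Then $\eta\le\kappa$, and $\eta\le C\kappa T$ by Lemma 4. From (5),
$$e_n-e_{n-1}=-\theta_ne_{n-1}+\theta_n(J_n-f_n)-(1-\theta_n)\,\varphi_h*\nu_n.\tag{14}$$

*Step 1: the change of scale.* Let $\lambda=h_n/h_{n-1}$. By (6) and A2, we have $\lambda^{2d}\ge e^{-3/n}$ and $q_{R_{n-1}}(\lambda\zeta)\le\{1-1/(dn)\}q_R(\zeta)$. Hence
$$N_{n-1}(z)=\lambda^{2d}\int|v(\zeta)|^2e^{-q_{R_{n-1}}(\lambda\zeta)}\,d\zeta\ \ge\int|v|^2e^{-q_R}\Big(1+\frac{q_R/d-3}n\Big).$$
In particular $\|v\|_R\le CT$, and $D\le CR^dT$ by Lemma 2(a). With $L=d(2A+4)$, the same inequality gives
$$\Big(1+\frac{2A+1}n\Big)\|v\|_R^2\le N_{n-1}(z)+\frac Gn,\qquad G=(2A+4)\int_{q_R<L}|v|^2e^{-q_R}.$$

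If $\Delta_n>1/2$, then $G\le2\eta\|v\|_R^2$, provided $\kappa^*\ge2A+4$. If $\Delta_n\le1/2$, then Lemma 2(d), Lemma 4 and (11) give
$$G\le\|v\|_R^2+C(\Delta_n+\kappa^6\delta T)D\le\|v\|_R^2+\frac C\kappa(\eta D+T^2).$$
Since $(1+2A/n)^{-1}\le1-A/n$, in both cases
$$\|v\|_R^2\le\Big(1-\frac An\Big)N_{n-1}(z)+\frac1n\Big\{2\eta\|v\|_R^2+\frac C\kappa(\eta D+T^2)\Big\}.\tag{15}$$

*Step 2: the threshold test.* We have $\mathbb E_{n-1}J_n-f_n=\varphi_h*\sigma$, where
$$\sigma=\kappa^{-1}+\kappa^4f^\gamma Q_{n-1}\mathbf 1\{g_{n-1}<f\}-\mu_n .$$
By (8), $\|\sigma\|_\infty\le C\kappa^5$. For large $\kappa^*$, the sign of $\sigma$ is opposite to that of $g_{n-1}-f$:

- where $g_{n-1}<f$, Lemma 3(i) gives $\sigma\ge c\kappa-C\ge\frac12\min f$;
- where $g_{n-1}\ge f$, (9) gives $\sigma\le-\frac12\min f$.

Thus $\sigma\,(g_{n-1}-f)\le-c|g_{n-1}-f|$. By (9),
$$\sigma e_{n-1}\le-c|e_{n-1}|+C\kappa^5h^s.$$
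Lemma 2(c) and (11) now yield
$$\langle v,(\varphi_h*\sigma)(z+h\,\cdot)\rangle_R\le-cD+C\kappa^5R^dh^s+C\kappa^{-2}(D+T)\le-cD+C\kappa^{-2}(D+T).$$
By Lemma 2(b), the rescaled last term of (14) has norm at most $CR^dh^s/n\le C\kappa^{-7}T/n$. Using $\eta\le C\kappa T$, we obtain, for large $\kappa^*$,
$$2\,\mathbb E_{n-1}\langle v,u\rangle_R\le\frac1n\Big\{-2\eta\|v\|_R^2-c\,\eta D+\frac{CT^2}\kappa\Big\}.\tag{16}$$

*Step 3: the fluctuations.* Let $\psi(x)=\sum_{j\in\mathbb Z^d}\exp\{-|x-z+j|^2/(4R^2h^2)\}$. Since $Rh\le1$, we have $\psi\le C$ and $\int_{\mathsf X}\psi\le C(Rh)^d$. Lemma 2(b), applied to (14), gives
$$\|u\|_R\le\frac{C\kappa^5T}n\big\{R^d+h^{-d}\mathbf 1_{\mathcal E_n}\psi(\tilde X_n)\big\}.$$
Using (8), $R^d\le h^{-d}$ and $nh^d\ge\kappa^{80d^2}\log n$, we deduce
$$\|u\|_R\le\frac{C\kappa^5T}{nh^d}\le\frac{CT}{\kappa\log n},\qquad \mathbb E_{n-1}\|u\|_R^2\le\frac{C\kappa^{11}R^dT^2}{n^2h^d}\le\frac{CT^2}{\kappa n\log n}.\tag{17}$$

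Add (15), (16) and the second bound in (17). The terms $2\eta\|v\|_R^2$ cancel, and the coefficient of $\eta D$ is negative for large $\kappa^*$. This proves (12). Finally, $\|v\|_R^2$ is $\mathcal F_{n-1}$-measurable and $|N_n(z)-\|v\|_R^2|\le CT\|u\|_R$. So (13) follows from (17). ∎

### A.5 Conclusion of the proof

We first reduce the supremum over $z$ to a grid. For $t\in\mathbb R^d$, a change of variables gives
$$e^{|t|^2/(R_nh_n)^2}N_n(z+t)=\int|e_n(z+h_n\zeta)|^2e^{-q_{R_n}(\zeta)}\exp\Big\{\frac{2\,t\cdot\operatorname{Re}\zeta}{R_n^2h_n}\Big\}\,d\zeta,$$
which is convex in $t$. For any cubic grid $\Gamma$ of mesh at most $h_n$, it follows that
$$S_n^2\le e^{d/R_n^2}\max_{z\in\Gamma}N_n(z)\le\tfrac43\max_{z\in\Gamma}N_n(z).\tag{18}$$

Let $m$ be a large power of two. Choose $\Gamma\subset\mathsf X$ with mesh at most $h_{2m}$ and $O(m)$ points, and set
$$U_m=r_m\vee\max_{3m/4\le k\le m}S_k.$$
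Let $\tau$ be the first $n\ge m$ at which $S_n>2U_m$ or $\mathcal G_{n+1}$ fails. This is a stopping time. For $m<n\le\tau$, the event $\mathcal G_n$ holds and $T_n\le2U_m$.

Put $P_n=\prod_{k=m+1}^n(1-A/k)$, which lies between $\frac12(m/n)^A$ and $2(m/n)^A$. Iterating (12) gives, for $m\le n\le2m\wedge\tau$,
$$N_n(z)\le P_n\Big\{U_m^2+\frac{CU_m^2}{\kappa_m}+\mathcal M_n(z)\Big\},\qquad \mathcal M_n(z)=\sum_{k=m+1}^{n\wedge\tau}\frac{\xi_k(z)}{P_k}.$$
By (13) and Freedman's inequality, applied conditionally on $\mathcal F_m$,
$$\mathbb P\Big(\max_{z\in\Gamma}\ \max_{m\le n\le2m}\mathcal M_n(z)>\tfrac14U_m^2\Big)\le Cm^{1-c\kappa_m}.$$
For large $\kappa^*$, these probabilities are summable and $C/\kappa_m\le1/4$. By (18) and the Borel–Cantelli lemma, almost surely for all large dyadic $m$,
$$S_n^2\le2P_nU_m^2,\qquad m\le n\le2m\wedge\tau.\tag{19}$$

Since $P_n\le1$, (19) rules out stopping by time $2m$ because of $S_n>2U_m$. Lemma 3 rules out the other cause for large $m$. So (19) holds for all $m\le n\le2m$, and the choice of $A$ gives
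$$U_{2m}\le r_{2m}\vee2^{-2-s/d}U_m.$$
By (6), $r_{2m}/r_m\to2^{-s/d}$. Therefore $U_{2m}/r_{2m}\le1\vee\frac12(U_m/r_m)$ for large $m$, and $U_m=r_m$ eventually.

By (19), (10) and (9), $\|g_n-f\|_\infty\le Cr_n$ for all large $n$. Integration gives $|\overline W_n-Z|\le Cr_n$. Since $f$ is bounded below and $r_n\to0$, the bound $\varepsilon_n\le Cr_n$ follows. ∎

## Appendix B. Proof of Proposition 2

**A random target.** For $j\ge1$, let $B_j=(2^{-j},2^{1-j})^d$ and $n_j=2^{8dj}$. Divide $B_j$ into equal cubic cells of side $l_j$, with
$$2^{-d}\,\frac{\log n_j}{10n_j}\le l_j^d\le\frac{\log n_j}{10n_j}.$$
There are at least $n_j^{3/4}$ cells in $B_j$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with integral zero. On a cell of $B_j$ with lower corner $x_0$, set
$$f(x)=1\pm b\,l_j^s\,\psi\{(x-x_0)/l_j\},$$
with independent fair signs for different cells. Put $f=1$ elsewhere. The bumps have disjoint supports, so $\|f-1\|_{C^s}\le Cb$. Choose $b>0$ so that $\|f-1\|_{C^s}\le a$ and $|f-1|\le1/2$. Then $f$ is a probability density.

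Let $E$ be the event that $\|Q_n\|_\infty\le3$ for all large $n$. Outside $E$ we have $\varepsilon_n\ge1/2$ infinitely often, so it suffices to work on $E$.

**Unvisited cells.** Whenever $\|Q_{k-1}\|_\infty\le3$, realize $\tilde X_k$ by rejection sampling from a single stream of i.i.d. uniform points, with envelope constant $3$. These draws consume independent geometric numbers of points, with mean $3$. Almost surely, for large $n$, the first $n$ proposals consume at most $4n$ points of the stream.

A cell of $B_j$ avoids the first $4n_j$ points with probability $(1-l_j^d)^{4n_j}\ge n_j^{-1/2}$. These events are pairwise negatively correlated. The number of such cells therefore has mean at least $n_j^{1/4}$, and variance at most its mean. By Chebyshev's inequality and the Borel–Cantelli lemma, it is eventually at least $n_j^{1/4}/2$.

Let $K_j$ be the number of cells of $B_j$ containing none of the first $n_j$ proposals. On $E$, only finitely many proposals are drawn outside the stream. Hence $K_j\ge j$ for all large $j$, almost surely on $E$.

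**The error.** Condition on the auxiliary variables of the sampler and on its first $n_j$ proposals and target values. Then $Q_{n_j}$ is fixed, while the signs of the unvisited cells remain independent and fair. In each such cell of $B_j$, at most one sign is compatible with $\|f-Q_{n_j}\|_\infty<b\,l_j^s\|\psi\|_\infty$. Thus
$$\mathbb P\big(K_j\ge j,\ \|f-Q_{n_j}\|_\infty<b\,l_j^s\|\psi\|_\infty\big)\le2^{-j}.$$
Almost surely on $E$, for all large $j$,
$$\varepsilon_{n_j}\ge\tfrac13\|f-Q_{n_j}\|_\infty\ge c\,(\log n_j/n_j)^{s/d}.$$
The conclusion thus holds almost surely for the random target. By Fubini's theorem, it holds almost surely for some fixed choice of signs. ∎

## Appendix C. Proofs of the corollaries

**Corollary 1.** We use the splitting construction of Mykland et al. (1995). Given the past and $X_{n-1}=x$, an accepted move to $y$ has subdensity
$$a_n(y)=Q_{n-1}(y)\wedge\frac{\pi(y)Q_{n-1}(x)}{\pi(x)}\ \ge\ \frac{\pi(y)}{1+\varepsilon_{n-1}}.$$
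Mark an accepted move to $y$ with probability $\pi(y)/\{(1+\varepsilon_{n-1})a_n(y)\}$. Set $Y_n=X_n$ if iteration $n$ is marked, and draw $Y_n$ afresh from $\pi$ otherwise. The conditional law of $Y_n$ given the whole past is $\pi$, so the $Y_n$ are i.i.d.

Iteration $n$ is unmarked with conditional probability at most $1\wedge\varepsilon_{n-1}$. The counting bound follows from Proposition 1 and the first classical fact in Appendix A. When $s>d$, (6) gives $\sum r_k<\infty$. Finally, the total variation distance between the law of $X_n$ and $\pi$ is at most $\mathbb E(1\wedge\varepsilon_{n-1})$, which tends to zero by dominated convergence. ∎

**Corollary 2.** The variables $W_{k-1}(\tilde X_k)-Z$ are martingale differences, which gives unbiasedness. They are bounded by $Z\varepsilon_{k-1}$. Multiply them by the predictable indicators $\mathbf 1\{\varepsilon_{k-1}\le Cr_{k-1}\}$, which almost surely equal one eventually. For $n<k\le2n$, the modified differences are bounded by a constant times $r_n$. Freedman's inequality and the Borel–Cantelli lemma give the stated rate. ∎

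**Corollary 3.** Since $1/t$ is a polynomial, $p/t$ is a Schwartz function. Every derivative of the Cauchy quantile function is a polynomial in that function. Hence all derivatives of $(p/t)\circ F$ tend to zero at the boundary of the cube. So $f$ extends to a positive $C^\infty$ function on $\mathsf X$, with $Z=a+\int p$. Proposition 1 and Corollary 1 therefore apply for every $s$.

The variables $F(Y_n)$ have density $(p+at)/Z$. Thinning them with probability $1-a/f(Y_n)=\{p/(p+at)\}(F(Y_n))$ gives an i.i.d. sample from $p/\int p$. Use the same thinning variables for $X_n$ and $Y_n$. Since $X_n=Y_n$ eventually, the two thinned sequences agree apart from finitely many initial terms. ∎
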